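# Sharp Convergence Rates of Fast Proximal Methods for Elliptic Optimal Control Problems with Sparsity Cost Functional

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case convergence rate of FISTA without restart is determined for linear elliptic optimal control problems with box constraints, an $L^1$ cost, and an $L^2$ cost of weight $\alpha\in[0,1]$. The optimal adjoint states are assumed to converge regularly, as $\alpha\to0$, to a limit that crosses the sparsity threshold with nonzero gradient. The PDEs may be solved with tolerance $\mathcal O(k^{-3})$ in iteration $k$. For $\alpha=0$, the error in the cost is $\mathcal O(k^{-4})$, even if the momentum is not damped at all. With the standard momentum, the error is $\mathcal O(k^{-7/2})$ uniformly in $\alpha$, and the momentum $k/(k+4)$ improves this to $\mathcal O(k^{-4})$. If the switching set is nonempty, these exponents cannot be improved in bounds that hold for all starting controls.

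## Keywords

Optimal Control, Elliptic PDE, Sparsity, FISTA, Bang-Off-Bang Control, Sharp Convergence Rates

## 1. Introduction

Control costs of $L^1$ type are used in PDE-constrained optimization because they produce controls with small support [1] [2]. The model problem is

$$
\min_{u\in U_{ad}} J(u):=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1}
\quad\text{s.t.}\quad Ay+u=f,\ \ y\in H_0^1(\Omega), \tag{1.1}
$$

where $A$ is elliptic, $\|\cdot\|$ is the $L^2(\Omega)$ norm, and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$.

Schindele and Borzì [3] solve (1.1) with a fast inexact proximal (FIP) method, a version of FISTA [4] in which the PDEs are solved with tolerance $\mathcal O(k^{-3})$. They give an $\mathcal O(k^{-2})$ estimate for the cost and report that their computations can converge faster. For fixed $\alpha>0$, strong convexity explains a faster decay [5], but the resulting bounds degenerate as $\alpha\to0$. In their test problems the adjoint state is kept fixed while $\alpha$ varies. This suggests the following question: *what rate does the method have on such problems, uniformly in $\alpha$?*

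The usual route to faster rates is a growth condition. When the adjoint state crosses the levels $\pm\beta$ transversally, the minimizer $\bar u$ satisfies $J(u)-J(\bar u)\ge c\|u-\bar u\|^4$. Such growth gives the rate $k^{-2}$ for the proximal method without momentum [6]; see [7] for bang-bang control of ODEs. It gives $k^{-4}$ for suitably restarted accelerated methods [8].

Without restart, write the momentum as $\theta_k\approx1-\nu/k$, so that FISTA has $\nu=3$. The closest result known to us, ([9], Theorem 1), gives $k^{-4}$ under quartic growth if $\nu>9$. The results of [10] [11] allow smaller $\nu$, but they require differentiability and a flatness condition, which (1.1) lacks. Finite identification of the active set [12] does not apply either, because there is no gap in the complementarity conditions.

The purpose of this work is to answer the question. Under Assumptions 1 and 2 below, for $0\le\nu\le4$ and $0\le\alpha\le1$, we prove

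$$
J(u_k)-J(\bar u)\le C\Big(k^{-4}+\min\{\alpha,k^{-1}\}^{2-\nu/2}\,k^{-\nu}\Big), \tag{1.2}
$$

with $C$ independent of $\alpha$ and of the starting control. We prove a matching worst-case lower bound for small $\alpha$ and $\alpha k\le1$, provided the switching set is nonempty. The following rates are therefore sharp.

| Momentum | $\nu$ | $\alpha=0$ | Uniformly in $\alpha\in[0,1]$ |
|---|---|---|---|
| $\theta_k=1$ | 0 | $k^{-4}$ | $k^{-2}$ |
| FISTA and FIP | 3 | $k^{-4}$ | $k^{-7/2}$ |
| $\theta_k=k/(k+4)$ | 4 | $k^{-4}$ | $k^{-4}$ |

For $\nu<4$, the rate at $\alpha=0$ cannot come from a bound based on the growth constant, the Lipschitz constant and the diameter of $U_{ad}$ alone. These quantities are uniform in $\alpha$, whereas the rate $k^{-4}$ is not.

The rate comes from a different mechanism. Each value $u_k(x)$ moves like a particle that loses its velocity on hitting $u_a$, $0$ or $u_b$. We show that the particles across the switching set cannot all avoid this loss, so the constraints act as a restart. The link between projected two-step schemes and inelastic impacts is known [13] [14], as is the decay $k^{-\nu}$ of quadratic modes [10] [15]. The new ingredient is the lower bound on the impact losses in Lemma 4.2 and Proposition 4.3.

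Section 2 describes the problem and its switching set, and Section 3 the algorithm. Section 4 proves the rate $k^{-4}$ up to an error of order $\alpha^2$. Section 5 proves (1.2), and Section 6 the lower bound. A conclusion completes the work.

## 2. Elliptic Control Problems with a Regular Switching Set

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $Ay=-\operatorname{div}(a\nabla y)+a_0y$, where $a\in C^1(\overline\Omega)^{n\times n}$ is uniformly elliptic and $0\le a_0\in L^\infty(\Omega)$. We fix constants $\beta>0$ and $u_a<0<u_b$, and put $D:=u_b-u_a$. The data $f,z\in L^2(\Omega)$ may depend on $\alpha\in[0,1]$.

For some $\mu>0$, the operators $A^{-1}$ and $A^{-*}$ map $L^2(\Omega)$ boundedly into $C^\mu(\overline\Omega)$; see ([16], Section 8.10). For $K:=A^{-*}A^{-1}$, this and duality give

$$
\|Kh\|_{C^\mu}\le C\|A^{-1}h\|,\qquad \|A^{-1}h\|\le C\|h\|_{L^1}. \tag{2.1}
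$$

Problem (1.1) is strictly convex. We denote its solution by $\bar u$, the optimal state by $y_\alpha$, and the adjoint state by $p_\alpha:=A^{-*}(z-y_\alpha)$. The smooth part $J_2$ of $J$ has Hessian $B:=\alpha+K$ and gradient

$$
\nabla J_2(u)=\alpha u+p_\alpha+K(u-\bar u).
$$

For a positive semidefinite operator $T$, we write $\|h\|_T^2=\langle Th,h\rangle$.

**Assumption 1.** *The functions $p_\alpha$ belong to $C^1(\Omega)$ and are bounded in $C(\overline\Omega)$. As $\alpha\to0$, they converge to $p_0$ in $C(\overline\Omega)$ and in $C^1_{loc}(\Omega)$. Moreover, $\nabla p_0\ne0$ on the switching set $\Gamma:=\{|p_0|=\beta\}$.*

The condition on $\Gamma$ is standard in bang-bang control [17].

**Remark 2.1.** If $f$ and $z$ do not depend on $\alpha$ and $z\in L^\infty(\Omega)$, only the condition on $\Gamma$ has to be checked. Indeed, comparing costs gives $\|y_\alpha-y_0\|^2\le C\alpha$, and the Hölder bound makes this convergence uniform. Interior regularity ([16], Section 8.11) then gives the remaining properties.

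Assumption 1 also holds for the linear Cases 1 and 2 of [3]. There, $p_\alpha$ equals $2\beta\sin(2\pi x)$ and $4\beta\sin(2\pi x_1)\sin(\pi x_2)$, respectively, for every $\alpha$.

Below, $\alpha_0>0$ is a small constant that is decreased finitely many times.

**Lemma 2.1.** *There are $\rho_0>0$ and finitely many open boxes, compactly contained in $\Omega$, that cover $\{||p_\alpha|-\beta|\le\rho_0\}$ for all $\alpha\le\alpha_0$. After a permutation of coordinates, each box $O=O'\times O''$, with $O''$ an interval, has the following properties.*

i) *On $O$, the function $p_\alpha$ has one sign and $c\le|\partial_np_\alpha|\le C$.*

ii) *For $x'\in O'$ and $|s|\le\rho_0$, exactly one point $X_\alpha(x',s)\in\{x'\}\times O''$ satisfies $|p_\alpha|-\beta=s$. As $(\alpha,s)\to0$, it tends to $X_0(x',0)\in\Gamma$.*

*In particular, for each interval $E\subset[-\rho_0,\rho_0]$, the set $\{x\in O:|p_\alpha(x)|-\beta\in E\}$ has measure comparable to $|E|$.*

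Proof. Since $p_0$ vanishes on $\partial\Omega$, the set $\Gamma$ is compact in $\Omega$. Around each of its points, choose a box on which one partial derivative of $p_0$ stays away from zero and $|p_0|-\beta$ has opposite strict signs on the two corresponding faces. Take a finite subcover and use the convergence of $p_\alpha$. For $n=1$, the set $O'$ is a single point. $\square$

The optimality condition for (1.1) says that $\bar u(x)$ minimizes

$$
\varphi_x(u):=\frac\alpha2u^2+p_\alpha(x)u+\beta|u|\quad\text{on }[u_a,u_b].
$$

We extend $\varphi_x$ by $+\infty$ and define

$$
\sigma(x):=\operatorname{dist}\big(p_\alpha(x),\,[-\beta-\alpha u_b,-\beta]\cup[\beta,\beta-\alpha u_a]\big).
$$

Let $I(x):=[0,u_b]$ if $p_\alpha(x)<0$, and $I(x):=[u_a,0]$ otherwise. Direct inspection shows that $\bar u(x)\in I(x)$ and

$$
[-\sigma(x),\sigma(x)]\subset\partial\varphi_x(\bar u(x)). \tag{2.2}
$$

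If $\sigma(x)>0$, then $\bar u(x)$ is an endpoint of $I(x)$. Furthermore,

$$
J(u)-J(\bar u)=\tfrac12\|u-\bar u\|_B^2+\ell(u),\qquad
\ell(u):=\int_\Omega(p_\alpha+\alpha\bar u)(u-\bar u)+\beta|u|-\beta|\bar u|\,dx. \tag{2.3}
$$

For $u\in U_{ad}$, the integrand of $\ell$ is at least $\sigma|u-\bar u|$, with equality where $u(x)\in I(x)$. For $\alpha\le\alpha_0$ and $\rho>0$, Lemma 2.1 gives

$$
|\{\sigma\le\rho\}|\le C(\rho+\alpha),\qquad |\{0<\sigma\le\rho\}|\le C\rho. \tag{2.4}
$$

**Remark 2.2.** Put $F=J(u)-J(\bar u)$. Splitting $\Omega$ according to the size of $\sigma$ gives

$$
\|u-\bar u\|^2\le C\big(F/\rho+\rho+\min\{F/\alpha,\alpha\}\big),
$$

where the last term is absent for $\alpha=0$. The choice $\rho=\sqrt F$ yields quartic growth, uniformly in $\alpha$. For $\alpha=0$, the same splitting gives $\|u-\bar u\|_{L^1}\le C\sqrt F$.

## 3. Fast Inexact Proximal Methods

Let $\mathbb S_t$ denote pointwise soft thresholding at level $t$, followed by projection onto $[u_a,u_b]$.

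---

**Algorithm 1** (FIP method with momentum $\theta_k$)

**Require:** $u_{-1}=u_0\in U_{ad}$, $L$, $(\theta_k)$. For $k=0,1,\dots$

1. $v_k=u_k+\theta_k(u_k-u_{k-1})$
2. $u_{k+1}=\mathbb S_{\beta/L}\big(v_k-L^{-1}(\nabla J_2(v_k)+e_k)\big)$

---

**Assumption 2.** *We have $\alpha+\|K\|\le L\le L_{\max}$ and $\|e_k\|_{L^\infty}\le C_e(k+1)^{-3}$. For some $\nu\in[0,4]$,*

$$
\theta_k\in[0,1],\qquad\theta_k=1-\frac\nu k+\mathcal O(k^{-3/2}),\qquad\theta_{k+1}-\theta_k=\mathcal O(k^{-2}).
$$

This covers Algorithm 5 of [3]. By (2.1), $L^2$ residuals of size $\mathcal O(k^{-3})$ in the state and adjoint equations give the required bound on $e_k$. The momentum there is $\theta_k=(t_{k-1}-1)/t_k$, with $t_0=1$ and $t_k^2-t_k=t_{k-1}^2$. Hence $t_k-t_{k-1}=\frac12+\mathcal O(1/k)$ and $1-\theta_k=(1+t_k-t_{k-1})/t_k$, which gives $\nu=3$. The momenta $k/(k+\nu)$, of the type introduced in [18], are covered as well.

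Assumptions 1 and 2 hold from now on. The constants $c,C>0$ may depend on $\Omega,A,\beta,u_a,u_b,(p_\alpha),(\theta_k),L_{\max}$ and $C_e$. They do not depend on $\alpha$, $L$, $k$, $u_0$ or the particular errors. We write

$$
h_k=u_k-\bar u,\qquad w_k=u_k-u_{k-1},\qquad d_k=u_{k+1}-v_k=w_{k+1}-\theta_kw_k,
$$

$$
F_k=J(u_k)-J(\bar u),\qquad H_k=F_k+\frac L2\|w_k\|^2,\qquad q_k=K(v_k-\bar u),\qquad r_k=q_k+e_k.
$$

By (2.1) and (2.3),

$$
\|q_k\|_{C^\mu}\le C\sqrt{H_k}. \tag{3.1}
$$

With $\lambda:=L-\alpha\in[\|K\|,L_{\max}]$, Step 2 is equivalent to the pointwise inclusion

$$
-\lambda d_k(x)-r_k(x)\in\partial\varphi_x(u_{k+1}(x)). \tag{3.2}
$$

The next lemma is the usual proximal inequality [3] [4], with its quadratic remainders retained.

**Lemma 3.1.** *For all $u\in U_{ad}$,*

$$
J(u_{k+1})+\frac L2\|u-u_{k+1}\|^2+\frac12\|u-v_k\|_B^2+\frac12\|d_k\|_{L-B}^2
\le J(u)+\frac L2\|u-v_k\|^2+\langle e_k,u-u_{k+1}\rangle. \tag{3.3}
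$$

Proof. The function $-Ld_k-\nabla J_2(v_k)-e_k$ is a subgradient at $u_{k+1}$ of the nonsmooth part of $J$, including the constraint. Add the subgradient inequality to the identity

$$
J_2(u)-J_2(u_{k+1})=\langle\nabla J_2(v_k),u-u_{k+1}\rangle+\tfrac12\|u-v_k\|_B^2-\tfrac12\|d_k\|_B^2.
$$

Then use $2\langle d_k,u-u_{k+1}\rangle=\|u-v_k\|^2-\|u-u_{k+1}\|^2-\|d_k\|^2$. $\square$

Taking $u=u_k$ in (3.3), we obtain

$$
H_{k+1}+\Delta_k\le H_k-\langle e_k,w_{k+1}\rangle,\qquad
\Delta_k:=\frac L2(1-\theta_k^2)\|w_k\|^2+\frac{\theta_k^2}2\|w_k\|_B^2+\frac12\|d_k\|^2_{L-B}. \tag{3.4}
$$

In particular,

$$
\sqrt{H_{k+1}}\le\sqrt{H_k}+C(k+1)^{-3}. \tag{3.5}
$$

We also need an averaging estimate. Since $w_{j+1}-w_j=d_j-(1-\theta_j)w_j$ and the iterates are bounded, summation by parts gives, for $k,M\ge1$,

$$
\sum_{j=k}^{k+M-1}\|w_{j+1}\|^2\le C+C\sum_{j=k}^{k+M-1}\big(\|d_j\|+k^{-1}\big).
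$$

Hence some $j\in[k,k+M)$ satisfies

$$
\|w_{j+1}\|^2+\|d_j\|\le C\Big(\frac1M+\frac1k+\Big(\frac1M\sum_{i=k}^{k+M-1}\|d_i\|^2\Big)^{1/2}\Big). \tag{3.6}
$$

The same holds for the scalar sequence $u_j(x)$, with absolute values in place of norms.

**Lemma 3.2.** *For a suitable constant $C_1$, the sequence $R_k:=\sqrt{H_k}+C_1k^{-2}$, $k\ge1$, is nonincreasing. Moreover, $R_k\le Ck^{-1/4}$ and*

$$
\sum_{j=k}^{m-2}\|d_j\|^2\le C\big(H_k-H_m+R_kk^{-2}\big),\qquad m\ge k+2. \tag{3.7}
$$

Proof. Monotonicity follows from (3.5), and $R_1\le C$. Since $0\le B\le L$, we have $2\Delta_j\ge\|w_j\|_B^2+\|d_j\|_{L-B}^2$. Therefore

$$
L\|d_j\|^2\le\|d_j\|^2_{L-B}+2\|w_j\|_B^2+2\|w_{j+1}\|_B^2\le4\Delta_j+4\Delta_{j+1}.
$$

Summing (3.4) now gives (3.7).

By (3.6) with $M=k$, some $j\in[k,2k)$ satisfies $\|w_{j+1}\|^2+\|d_j\|\le Ck^{-1/2}$. The function $-(L-B)d_j-e_j$ is a subgradient of the constrained functional at $u_{j+1}$. Thus $F_{j+1}\le C(\|d_j\|+\|e_j\|)$, and $R_{2k}\le R_{j+1}\le Ck^{-1/4}$. $\square$

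## 4. Convergence Analysis: Damping by the Constraints

In this section, the only properties of the momentum that we use are $\theta_k\in[0,1]$ and $1-\theta_k\le C/k$. We first study a single value $u_k(x)$.

**Lemma 4.1.** *There are constants $\sigma_0,\rho_1>0$ and $C_0\ge2$, with $C_0\rho_1\le\sigma_0$, such that the following holds for $\alpha\le\alpha_0$. Let $1\le N\le k/2$ and $N^{-2}\le\rho\le\rho_1$. Suppose that $\|r_j\|_{L^\infty}\le\rho$ for $k-N\le j<k$. Then, almost everywhere:*

i) *if $\sigma\ge C_0\rho$, then $u_k=\bar u$;*

ii) *if $\sigma\le\sigma_0$, then $u_k\in I$ and $w_k^2\le C(\sigma+\alpha+\rho)$.*

Proof. We fix $x$ and omit it. The constants are chosen in this order: $\sigma_0$ small, $\eta$ small, $M$ and $C_0$ large, and finally $\rho_1$ and $\alpha_0$ small. In particular, $N$ is large, and every product of at most $N$ of the numbers $\theta_j$, $j\ge k-N$, is at least $c$.

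*Step 1: the particle becomes slow.* Testing (3.2) with $u_j$ gives

$$
\varphi(u_{j+1})+\tfrac\lambda2w_{j+1}^2+\tfrac\lambda2d_j^2\le\varphi(u_j)+\tfrac\lambda2w_j^2+\rho D.
$$

So the sum of $d_j^2$ over the first $M$ steps of the window is at most $C(1+M\rho)$. By (3.6), there is an index $i$ with $k-N<i\le k-3N/4$, $|w_i|\le\eta$ and $|d_{i-1}|\le\eta$. Hence $\partial\varphi(u_i)$ contains an element of modulus at most $\lambda\eta+\rho<\sigma_0$.

Suppose that $\sigma>\sigma_0$. Then (2.2) forces $u_i=\bar u$. Since $|\lambda\theta_iw_i-r_i|<\sigma$, the unique solution of (3.2) is $u_{i+1}=\bar u$, and the same holds at all later steps up to $k$. This proves i) in this case.

*Step 2: the particle stays in $I$.* Now let $\sigma\le\sigma_0$. By symmetry, assume $p_\alpha<0$, so that $I=[0,u_b]$. All subgradients at negative points are at most $-\beta$, and thus $u_i\in I$. On $I$ we have $|\alpha u+p_\alpha+\beta|\le\sigma+\alpha D$.

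Put $\hat\rho=\sigma+\alpha D+\rho$. We claim that

$$
u_j\in I,\qquad w_j^2\le\eta^2+2\hat\rho D/\lambda\qquad(i\le j\le k). \tag{4.1}
$$

Assume this up to the index $j<k$. If $u_{j+1}<0$, then $w_{j+1}<0$ and $\lambda d_j\ge\beta-\rho$. This gives $\theta_jw_j<-(\beta-\rho)/\lambda$, which contradicts (4.1) by the choice of the constants. So $u_{j+1}\in I$.

If $w_{j+1}>0$, then $u_{j+1}>0$, and (3.2) gives $\lambda d_j\le\hat\rho$. If $w_{j+1}<0$, then $u_{j+1}<u_b$, and $\lambda d_j\ge-\hat\rho$. In both cases,

$$
w_{j+1}^2\le w_j^2+2\hat\rho|w_{j+1}|/\lambda,
$$

and the term $w_j^2$ can be dropped unless $w_j$ and $w_{j+1}$ have the same strict sign. Along a run of increments of one sign, the sum of their moduli is at most $D$. Summing along the current run proves (4.1) for $j+1$.

If $w_k\neq0$, consider the run ending at $k$. Either it begins after $i$, or it contains an index $l\ge i$ with $|w_l|\le2D/N$. The same summation gives $w_k^2\le4D^2/N^2+2\hat\rho D/\lambda$. This proves ii).

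*Step 3: the particle stops.* Let $C_0\rho\le\sigma\le\sigma_0$. Assume $\bar u=0$; the case $\bar u=u_b$ follows by reflecting $I$. By (2.2) and (3.2),

$$
u_{j+1}>0\quad\Longrightarrow\quad w_{j+1}\le\theta_jw_j-\sigma/(2\lambda). \tag{4.2}
$$

If $u_j=0$ for some $j>i$, then $w_j\le0$, and (4.2) forces $u_{j+1}=0$. Hence, if $u_k\ne0$, the inequality in (4.2) holds for all $i\le j<k$.

Put $m=\lfloor N/3\rfloor$ and $l=k-m$. If $w_l\le0$, then $w_{l+j}\le-cj\sigma$ for $0\le j\le m$. If $w_l>0$, then $w_{l-j}\ge cj\sigma$ for $0\le j\le m$. Either way, $D\ge c\sigma N^2\ge cC_0$, which is false for large $C_0$. $\square$

Next, we consider motions in continuous time that lose no energy at the walls. Let $\Phi:\mathbb R\to\mathbb R$ be continuous. We call $U\in C^1(\mathbb R;[0,u_b])$ a *soft motion* for the force $\Phi$ if, in the sense of distributions,

$$
\ddot U\ge\Phi\ \text{ on }\{U<u_b\},\qquad\ddot U\le\Phi\ \text{ on }\{U>0\}.
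$$

**Lemma 4.2.** *Let $Q:\mathbb R\to(-s_0,s_0)$ be Lipschitz continuous. Suppose that, for almost every $s\in(-s_0,s_0)$, there is a soft motion for the force $s-Q$. Then $Q$ is constant. The only soft motion is then $U\equiv u_b$ for $s>Q$, and $U\equiv0$ for $s<Q$.*

Proof. Let $U$ be a soft motion for $\Phi$, and let $G$ be an open interval on which $\Phi<0$. Then $U$ is strictly concave on each component of $G\cap\{U>0\}$. At a zero of $U$ we have $\dot U=0$, so no such component has an endpoint in $G$. Thus $U\equiv0$ on $G$, or $U>0$ on $G$. In the second case, $U$ equals $u_b$ at most once, and $\ddot U=\Phi$ on $G$.

We call $G$ *resting* in the first case and *free* in the second. The same alternative holds where $\Phi>0$, with rest at $u_b$. For a constant nonzero force, $\mathbb R$ cannot be free, because $U$ is bounded. This proves the last assertion.

Suppose that $Q$ is not constant. A Lipschitz function maps the set where its derivative vanishes or fails to exist onto a null set. So, for almost every $s$ in the range of $Q$, the force $s-Q$ has only isolated zeros and changes sign at each. We show that only countably many of these $s$ admit a soft motion, which is a contradiction.

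Two adjacent components of $\{s-Q\ne0\}$ cannot both be resting, since $U$ is continuous. Hence there is a free component. Let $T$ be a maximal interval formed by consecutive free components and the zeros between them. Then $\ddot U=s-Q$ on $T$.

If $T$ is unbounded, this equation has a bounded solution on a half-line. For each of the two directions, this happens for at most one $s$. Indeed, the difference of two such solutions is bounded and has constant second derivative.

If $T=(t_1,t_2)$ is bounded, its neighbours are resting, so $\dot U(t_1)=\dot U(t_2)=0$. Therefore

$$
P_s(t):=st-\int_0^tQ
$$

takes equal values at $t_1$ and $t_2$. Both points are strict local extrema of $P_s$. So there are compact intervals $T_1,T_2$ with rational endpoints and $\max T_1<\min T_2$ such that

$$
\operatorname{ext}_{T_2}P_s-\operatorname{ext}_{T_1}P_s=0,
$$

where each "ext" is a maximum or a minimum. For each of the countably many choices, the left-hand side is strictly increasing in $s$, with slope at least $\min T_2-\max T_1$. It therefore vanishes at most once. $\square$

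We now show that the algorithm loses a fixed fraction of its energy within $\mathcal O(R_k^{-1/2})$ steps.

**Proposition 4.3.** *There is an integer $M\ge2$ such that, if $k\ge M$ and $R_k\ge M^2(k^{-2}+\alpha)$, then*

$$
R_{k+N}\le(1-1/M)R_k,\qquad N:=\lceil MR_k^{-1/2}\rceil.
$$

Proof. Suppose not. For each $M$, choose $\alpha$, $L$, a run of the algorithm and an index $k$ that violate the statement. Write $R=R_k$ and let $M\to\infty$. Then $R\to0$, $\alpha=o(R)$, $k^{-2}=o(R)$ and $N\le k$. By Lemma 3.2,

$$
H_j=(1+o(1))R^2\quad(k\le j\le k+N),\qquad\sum_{j=k}^{k+N-2}\|d_j\|^2=o(R^2). \tag{4.3}
$$

*Step 1: rescaling.* On this window, $\|q_j\|_{C^\mu}\le CR$ and $\|e_j\|_{L^\infty}=o(R)$. From now on, let $k+N/4\le j\le k+N-2$. Apply Lemma 4.1 with window length $\lceil R^{-1/2}\rceil$ and $\rho=CR$. We obtain a constant $s_0$, which we take larger than $1+\sup\|q_j\|_{L^\infty}/R$, such that

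$$
\begin{aligned}
&u_j=\bar u,\quad w_j=0&&\text{outside }\Lambda:=\{||p_\alpha|-\beta|<s_0R\},\\
&u_j\in I,\quad|w_j|\le C\sqrt R&&\text{on }\Lambda.
\end{aligned}
$$

Since $|\Lambda|\le CR$, we have $\|w_j\|_{L^1}\le CR^{3/2}$. By (2.1), $\|q_{j+1}-q_j\|_{L^\infty}\le CR^{3/2}$.

Put $\kappa=(R/\lambda)^{1/2}$, $m=k+\lfloor N/2\rfloor$ and $t_j=(j-m)\kappa$. The time intervals so covered exhaust $\mathbb R$. Interpolate the values $q_j/R$ linearly between the times $t_j$. The interpolants are uniformly bounded, Hölder continuous in $x$ and Lipschitz continuous in $t$. Along a subsequence, they converge uniformly on compact subsets of $\overline\Omega\times\mathbb R$ to a function $Q(x,t)$. This function is Lipschitz continuous in $t$ and satisfies $|Q|<s_0$.

*Step 2: almost every particle has a soft limit.* Take a box of Lemma 2.1 on which $p_\alpha<0$. The other boxes are treated by changing signs. Parametrize its intersection with $\Lambda$ by $x=X_\alpha(x',Rs)$, $|s|<s_0$. The Jacobian is comparable to $R$, so (4.3) gives

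$$
\int_{O'}\int_{-s_0}^{s_0}\sum_j\big(d_j(x)/\kappa\big)^2\,ds\,dx'\to0.
$$

Along a further subsequence, $\max_j|d_j(x)|/\kappa\to0$ for almost every $(x',s)$.

Fix such a pair. Put $\xi=X_0(x',0)$ and $W_j=w_j(x)/\kappa$. The $W_j$ are bounded, and $(1-\theta_j)/\kappa\to0$. Since $p_\alpha(x)=-\beta-Rs$, inclusion (3.2) gives

$$
\begin{aligned}
(W_{j+1}-W_j)/\kappa&\ge s-Q(\xi,t_j)-o(1)&&\text{if }u_{j+1}(x)<u_b,\\
(W_{j+1}-W_j)/\kappa&\le s-Q(\xi,t_j)+o(1)&&\text{if }u_{j+1}(x)>0,
\end{aligned} \tag{4.4}
$$

uniformly on bounded time intervals.

By the choice of $(x',s)$, every increment $W_{j+1}-W_j$ is $o(1)$. If $u_j(x)\in\{0,u_b\}$, then $W_jW_{j+1}\le0$, so both velocities are $o(1)$. Between contacts with the walls, (4.4) bounds the acceleration. Considering the first and the last contact between two times, we get

$$
|W_j-W_l|\le C|t_j-t_l|+o(1).
$$

Thus every subsequence has a further subsequence along which $(u_j(x),W_j)$ converges locally uniformly in time to $(U,\dot U)$, for some $U\in C^1(\mathbb R;[0,u_b])$. By (4.4), $U$ is a soft motion for $s-Q(\xi,\cdot)$.

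By Fubini's theorem and Lemma 4.2, $Q(\xi,\cdot)$ is a constant $Q(\xi)$ for almost every $x'$. The limit $U$ is then unique for $s\neq Q(\xi)$. Hence, for almost every $(x',s)$,

$$
W_m\to0,\qquad u_m(x)\to\begin{cases}u_b,&s>Q(\xi),\\0,&s<Q(\xi).\end{cases} \tag{4.5}
$$

*Step 3: contradiction.* By convexity of $J_2$,

$$
H_m\le\int_\Lambda(p_\alpha+Kh_m+\alpha u_m)h_m+\beta|u_m|-\beta|\bar u|+\frac L2w_m^2\,dx.
$$

Here $Kh_m=q_m-\theta_mKw_m=q_m+o(R)$ uniformly. In the box of Step 2, both $u_m$ and $\bar u$ lie in $[0,u_b]$. The integrand divided by $R$ is therefore

$$
\big(Q(\xi)-s+o(1)\big)(u_m-\bar u)+\frac L{2\lambda}W_m^2.
$$

This expression is bounded, and by (4.5) its positive part tends to zero almost everywhere. Dominated convergence in each box gives $H_m=o(R^2)$, contrary to (4.3). $\square$

**Theorem 4.4.** *For all $\alpha\in[0,1]$, $u_0\in U_{ad}$ and $k\ge1$,*

$$
J(u_k)-J(\bar u)\le H_k\le C(k^{-2}+\alpha)^2. \tag{4.6}
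$$

*For $\alpha\le\alpha_0$ and $k\ge C$, we have $u_k=\bar u$ outside the set $\{||p_\alpha|-\beta|\le C(k^{-2}+\alpha)\}$.*

Proof. Take $M$ from Proposition 4.3, and choose $n_0$ with $(1-1/M)^{n_0}\le1/4$. We prove $k^2R_k\le C_*(1+\alpha k^2)$ by induction, for a large constant $C_*\ge4M^2$. For $k<2M$, this holds because $R_k$ is bounded.

Suppose that it first fails at some $k\ge2M$, and put $l=\lceil k/2\rceil$. Since $R_j\ge R_k$ for $l\le j\le k$, the proposition applies at each such $j$. Each application takes at most $MR_k^{-1/2}+1\le CkC_*^{-1/2}$ steps. For large $C_*$, at least $n_0$ consecutive applications fit between $l$ and $k$. Hence $R_k\le R_l/4$, and

$$
k^2R_k\le l^2R_l\le C_*(1+\alpha k^2),
$$

a contradiction. This proves (4.6). The last assertion follows from (3.1) and Lemma 4.1 with $N=\lfloor k/2\rfloor$. $\square$

For $\alpha=0$, Remark 2.2 and (2.3) show that the $L^1$ error of the controls and the $L^2$ error of the states are both $\mathcal O(k^{-2})$.

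## 5. Convergence Analysis for a Positive $L^2$ Weight

For $\alpha>0$, the optimal control passes between the values $u_a$, $0$ and $u_b$ in a layer of measure $\mathcal O(\alpha)$. Oscillations inside this layer need not reach a wall, and their decay depends on $\nu$. We treat them by adding a cross term to the energy, as in [10] [15].

**Lemma 5.1.** *Let $0<\alpha\le1$ and $V_k:=F_k+L\langle h_k,w_k\rangle-\frac L2\|w_k\|^2$. Then $|V_k|\le CH_k/\sqrt\alpha$, and for $k\ge1$,*

$$
V_{k+1}-V_k\le L\|w_k\|^2-F_k-\frac12\|h_k+\theta_kw_k\|_B^2+\frac Ck\|h_k\|\|w_k\|+|\langle e_k,h_{k+1}\rangle|. \tag{5.1}
$$

Proof. The first bound follows from $\alpha\|h_k\|^2\le2F_k$. We have $V_{k+1}=F_{k+1}+\frac L2(\|h_{k+1}\|^2-\|h_k\|^2)$. Thus (3.3) with $u=\bar u$ gives

$$
V_{k+1}\le L\theta_k\langle h_k,w_k\rangle+\tfrac L2\theta_k^2\|w_k\|^2-\tfrac12\|h_k+\theta_kw_k\|_B^2-\langle e_k,h_{k+1}\rangle.
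$$

Subtract $V_k$ and use $1-\theta_k\le C/k$. $\square$

**Theorem 5.2.** *Under Assumptions 1 and 2, estimate (1.2) holds for all $\alpha\in[0,1]$, $u_0\in U_{ad}$ and $k\ge1$.*

Proof. We prove the estimate for $H_k$. By Theorem 4.4, we may assume $\alpha>0$. Put

$$
\tau=\tau_k:=k\sqrt\alpha,\qquad k_0:=\lceil M_1\alpha^{-1/2}\rceil,\qquad k_1:=\lceil1/\alpha\rceil,
$$

with a large constant $M_1$. For $\alpha>\alpha_0$ and $k\le k_1$, boundedness of $H_k$ suffices. For $\alpha\le\alpha_0$ and $k\le k_0$, the claim follows from (4.6).

*Step 1: a recursion for $\alpha\le\alpha_0$ and $k_0\le k<k_1$.* In this range,

$$
k^{-1}\le\sqrt\alpha\le\tau^{-1},\qquad k^{-1/2}\le\tau^{-1}.
$$

By Theorem 4.4, the functions $h_k,h_{k+1},w_k,w_{k+1}$ vanish outside a set of measure at most $C\alpha$. For a function $h$ supported in such a set, (2.1) and Assumption 2 give

$$
\|h\|_B^2\le C\alpha\|h\|^2,\qquad|\langle e_k,h\rangle|\le C\sqrt\alpha\,k^{-3}\|h\|.
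$$

In particular, $|\langle Bh_k,w_k\rangle|\le CH_k/\tau$. Write $\ell_k=\ell(u_k)$. By (2.3),

$$
F_k+\tfrac12\|h_k\|_B^2=2H_k-L\|w_k\|^2-\ell_k.
$$

Therefore (5.1) and (3.4) yield

$$
\begin{aligned}
V_{k+1}-V_k&\le2L\|w_k\|^2-2H_k+\ell_k+C\frac{H_k}\tau+Ck^{-3}\sqrt{H_{k+1}},\\
H_{k+1}-H_k&\le-\frac\nu kL\|w_k\|^2+C\frac{H_k}{k\tau}+C\sqrt\alpha\,k^{-3}\sqrt{H_{k+1}}.
\end{aligned}
$$

Set $G_k:=H_k+\nu V_k/(2k)$. For large $M_1$, we have $|G_k-H_k|\le CH_k/\tau\le H_k/2$. In $G_{k+1}-G_k$, the terms containing $\|w_k\|^2$ cancel, and the change of the factor $\nu/(2k)$ contributes at most $CH_{k+1}/(k\tau)$. Young's inequality and (3.5) give

$$
\sqrt\alpha\,k^{-3}\sqrt{H_{k+1}}\le\frac{H_{k+1}}{k\tau}+\frac{\alpha^2}{k\tau^5},\qquad H_{k+1}\le2H_k+C\alpha^2\tau^{-4}.
$$

We arrive at

$$
G_{k+1}\le\Big(1-\frac\nu k+\frac C{k\tau}\Big)G_k+\frac\nu{2k}\ell_k+\frac{C\alpha^2}{k\tau^5},\qquad G_{k_0}\le C\alpha^2. \tag{5.2}
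$$

*Step 2: solving the recursion.* For each $\delta>0$, the sum $\sum_{k\ge k_0}k^{-1}\tau_k^{-\delta}$ is bounded independently of $\alpha$. Multiplication by $\tau_{k+1}^\gamma$ therefore shows, for $\gamma'>\gamma\ge0$, that

$$
G_{k+1}\le\Big(1-\frac\gamma k+\frac C{k\tau}\Big)G_k+\frac{C\alpha^2}{k\tau^{\gamma'}}\ \ (k_0\le k<k_1)
\quad\Longrightarrow\quad
H_k\le C\alpha^2\tau^{-\gamma}\ \ (k_0\le k\le k_1). \tag{5.3}
$$

Using $\ell_k\le H_k$ in (5.2), we obtain the conclusion of (5.3) with $\gamma=\nu/2$. If $\nu=0$, this is the exponent we need.

Now suppose that the conclusion holds for some $\gamma\in(0,\nu]$. By (4.6), it also holds for $k_0/2\le k\le k_0$. Since $\gamma\le4$, Lemma 4.1 applies with $N=\lfloor k/2\rfloor$ and $\rho=C\alpha\tau^{-\gamma/2}$. Wherever $h_k\ne0$, it gives $\sigma<C_0\rho$ and $u_k\in I$. By (2.3) and (2.4),

$$
\ell_k=\int_\Omega\sigma|h_k|\,dx\le C\rho\,|\{0<\sigma\le C_0\rho\}|^{1/2}\|h_k\|
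\le C\rho^{3/2}(H_k/\alpha)^{1/2}\le C\alpha^2\tau^{-5\gamma/4}.
$$

Thus (5.2) and (5.3) improve $\gamma$ to $\min\{\nu,6\gamma/5\}$. After four repetitions,

$$
H_k\le C\alpha^2\tau^{-\nu}=C\alpha^{2-\nu/2}k^{-\nu}\qquad(k_0\le k\le k_1).
$$

*Step 3: the range $k\ge k_1$.* Let $\alpha\in(0,1]$. We know that $H_{k_1}\le C\alpha^{2+\nu/2}$. Since $1/k\le\alpha$, Young's inequality in (5.1), together with (3.4), gives

$$
\begin{aligned}
V_{k+1}-V_k&\le C\|w_k\|^2-\tfrac12F_k+Ck^{-3}(H_{k+1}/\alpha)^{1/2},\\
H_{k+1}-H_k&\le-\tfrac\alpha2\|w_k\|^2+Ck^{-3}\sqrt{H_{k+1}}.
\end{aligned}
$$

For a small constant $\delta>0$, the quantity $\tilde G_k:=H_k+\delta\alpha V_k$ is comparable to $H_k$. By (3.5) and Young's inequality, it satisfies

$$
\tilde G_{k+1}\le(1-c\alpha)\tilde G_k+C\alpha^{-1}k^{-6}.
$$

Summing this recursion gives

$$
H_k\le C\alpha^{2+\nu/2}e^{-c\alpha k}+C\alpha^{-2}k^{-6}\le Ck^{-2-\nu/2}.
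$$

This is (1.2) for $\alpha k\ge1$. $\square$

## 6. Sharpness of the Estimates

In this section, $\Gamma\ne\emptyset$ and the PDEs are solved exactly, so that $e_k=0$. Since the cost need not decrease monotonically, we measure the error that can be guaranteed from step $k$ on:

$$
\mathcal E(k,\alpha):=\sup_{u_0\in U_{ad}}\ \sup_{j\ge k}\big(J(u_j)-J(\bar u)\big).
$$

We fix a box $O$ of Lemma 2.1 and assume, by symmetry, that $p_\alpha<0$ on it.

**Lemma 6.1.** *There is $c_1>0$ such that $\mathcal E(k,\alpha)\ge ck^{-4}$ whenever $\alpha\le\min\{\alpha_0,c_1k^{-2}\}$.*

Proof. Let $\rho=c_1k^{-2}$ and

$$
E=\{x\in O:\rho/2\le\beta-|p_\alpha|\le\rho\}.
$$

Then $|E|$ is comparable to $\rho$. On $E$, we have $\bar u=0$ and $\rho/2\le\sigma\le\rho$. Choose $u_0=u_b/2$ on $E$ and $u_0=\bar u$ elsewhere. By (2.1), (2.3) and (3.4), $H_j\le H_0\le C\rho^2$. Hence $\|r_j\|_{L^\infty}\le C\rho$ for all $j$.

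As long as $v_j(x)\in[u_b/4,3u_b/4]$ at a point $x\in E$, the thresholding formula gives $|d_j(x)|\le C\rho$. By induction, $|w_j|\le Cj\rho$ and $|u_j-u_b/2|\le Cj^2\rho$ on $E$ for $j\le k$, provided $c_1$ is small. Thus $u_k\ge u_b/4$ on $E$, and $F_k\ge\ell(u_k)\ge c\rho^2$. $\square$

The second term of (1.2) comes from a scalar oscillator. Put $\omega=\alpha/L$ and

$$
\pi_{-1}=\pi_0=1,\qquad\pi_{j+1}=(1-\omega)\big(\pi_j+\theta_j(\pi_j-\pi_{j-1})\big).
$$

**Lemma 6.2.** *We have $|\pi_j|\le1$. If $0<\alpha\le\alpha_0$ and $\alpha k\le1$, then*

$$
\sup_{j\ge k}\pi_j^2\ge c\,(1+k\sqrt\alpha)^{-\nu}.
$$

Proof. With $\delta_j=\pi_j-\pi_{j-1}$ and $b_j=(1-\omega)\theta_j$, the recursion reads

$$
\delta_{j+1}=b_j\delta_j-\omega\pi_j. \tag{6.1}
$$

The scalar version of (3.4) shows that $Y_j:=\delta_j^2+\omega\pi_j^2$ is nonincreasing. Hence $|\pi_j|\le1$.

For $j\le\omega^{-1/2}/2$, we have $|\delta_j|\le j\omega$ and thus $\pi_j\ge1/2$. From then on, $1-b_j\le C\sqrt\omega$, and (6.1) gives $Y_{j+1}\ge(1-C\sqrt\omega)Y_j$. So $Y_{j_0}\ge c\omega$ at $j_0:=\lceil M_2\omega^{-1/2}\rceil$, for any fixed $M_2$.

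For large $M_2$ and $j\ge j_0$, the quantity

$$
Z_j:=\delta_j^2+(1-b_j)\delta_j\pi_{j-1}+\omega\pi_j\pi_{j-1}
$$

lies between $Y_j/2$ and $2Y_j$. Substituting (6.1) gives

$$
Z_{j+1}=b_jZ_j+(b_j-b_{j+1})\delta_{j+1}\pi_j\ge\big(b_j-Cj^{-2}\omega^{-1/2}\big)Z_j.
$$

Since $b_j=1-\nu/j+\mathcal O(j^{-3/2}+\omega)$, it follows that

$$
Y_k\ge c\,\omega\,(k/j_0)^{-\nu}\qquad(j_0\le k\le1/\alpha).
$$

For such $k$, put $P=\sup_{j\ge k}|\pi_j|$ and $m=\lceil\omega^{-1/2}\rceil$. Products of at most $m$ of the numbers $b_j$, $j\ge k$, are at least $c$. Solving (6.1) over $m$ steps gives

$$
2P\ge|\pi_{k+m}-\pi_k|\ge cm|\delta_k|-m^2\omega P.
$$

Hence $Y_k\le C\omega P^2$, which proves the claim for $k\ge j_0$. For smaller $k$, use the claim at $j_0$. $\square$

**Theorem 6.3.** *Let Assumptions 1 and 2 hold, with $\Gamma\ne\emptyset$ and $e_k=0$. For $0\le\alpha\le\alpha_0$, $k\ge1$ and $\alpha k\le1$,*

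$$
c\big(k^{-4}+\alpha^{2-\nu/2}k^{-\nu}\big)\le\mathcal E(k,\alpha)\le C\big(k^{-4}+\alpha^{2-\nu/2}k^{-\nu}\big).
$$

*Consequently, for all $k\ge1$,*

$$
ck^{-4}\le\mathcal E(k,0)\le Ck^{-4},\qquad
ck^{-2-\nu/2}\le\sup_{0\le\alpha\le1}\mathcal E(k,\alpha)\le Ck^{-2-\nu/2}.
$$

Proof. The upper bounds follow from Theorem 5.2. For $\alpha\le c_1k^{-2}$, the lower bound is Lemma 6.1.

Let $\alpha>c_1k^{-2}$ and

$$
E=\{x\in O:\alpha u_b/3\le|p_\alpha|-\beta\le2\alpha u_b/3\}.
$$

Then $|E|\ge c\alpha$. On $E$, we have $u_b/3\le\bar u\le2u_b/3$ and $\alpha\bar u+p_\alpha=-\beta$. Start the algorithm from

$$
u_0=\bar u+\psi_m,\qquad\psi_m:=\tfrac14u_b\operatorname{sign}(\sin mx_1)\,\chi_E.
$$

As $m\to\infty$, the functions $\psi_m$ tend weakly to zero in $L^2(\Omega)$. By (2.1), $K\psi_m\to0$ uniformly.

We claim that, for each fixed $j$,

$$
\|u_j-\bar u-\pi_j\psi_m\|_{L^\infty}\to0\qquad(m\to\infty).
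$$

If this holds up to the index $j$, then $q_j\to0$ uniformly. Since thresholding is pointwise nonexpansive,

$$
u_{j+1}=\mathbb S_{\beta/L}\big(\bar u-L^{-1}(\alpha\bar u+p_\alpha)+\pi_{j+1}\psi_m\big)+o(1).
$$

Outside $E$, the first term on the right equals $\bar u$, by optimality. On $E$, it equals $\bar u+\pi_{j+1}\psi_m$, because this value lies in $(0,u_b)$. This proves the claim.

By (2.3),

$$
\liminf_{m\to\infty}F_j\ge\frac\alpha2\,\pi_j^2\,(u_b/4)^2\,|E|\ge c\alpha^2\pi_j^2.
$$

Lemma 6.2 now gives $\mathcal E(k,\alpha)\ge c\alpha^{2-\nu/2}k^{-\nu}$. In the present range of $\alpha$, this also dominates $ck^{-4}$. The lower bound for the supremum over $\alpha$ follows by taking $\alpha=\min\{\alpha_0,1/k\}$. $\square$

## 7. Conclusion

For linear elliptic problems with sparsity cost and a nonempty regular switching set, the worst-case rate of the FIP method was shown to be $k^{-4}$ for $\alpha=0$ and $k^{-7/2}$ uniformly in $\alpha$. The loss occurs for weights $\alpha$ of order $1/k$. It disappears if the momentum is changed to $k/(k+4)$, with the same PDE tolerances and the same work per iteration.

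The constants in the upper bounds come from a compactness argument and are not explicit. The starting controls in the lower bounds depend on $k$ or $\alpha$. Discretized problems and the bilinear control problem of [3] are not covered by this analysis.

## References

[1] Stadler, G. (2009) Elliptic Optimal Control Problems with $L^1$-Control Cost and Applications for the Placement of Control Devices. *Computational Optimization and Applications*, **44**, 159-181.

[2] Wachsmuth, G. and Wachsmuth, D. (2011) Convergence and Regularization Results for Optimal Control Problems with Sparsity Functional. *ESAIM: Control, Optimisation and Calculus of Variations*, **17**, 858-886.

[3] Schindele, A. and Borzì, A. (2016) Proximal Methods for Elliptic Optimal Control Problems with Sparsity Cost Functional. *Applied Mathematics*, **7**, 967-992.

[4] Beck, A. and Teboulle, M. (2009) A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems. *SIAM Journal on Imaging Sciences*, **2**, 183-202.

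[5] Li, B., Shi, B. and Yuan, Y.-X. (2024) Linear Convergence of Forward-Backward Accelerated Algorithms without Knowledge of the Modulus of Strong Convexity. *SIAM Journal on Optimization*, **34**, 2150-2168.

[6] Garrigos, G., Rosasco, L. and Villa, S. (2023) Convergence of the Forward-Backward Algorithm: Beyond the Worst-Case with the Help of Geometry. *Mathematical Programming*, **198**, 937-996.

[7] Preininger, J. and Vuong, P.T. (2018) On the Convergence of the Gradient Projection Method for Convex Optimal Control Problems with Bang-Bang Solutions. *Computational Optimization and Applications*, **70**, 221-238.

[8] Roulet, V. and d'Aspremont, A. (2020) Sharpness, Restart, and Acceleration. *SIAM Journal on Optimization*, **30**, 262-289.

[9] Aujol, J.-F., Dossal, C., Labarrière, H. and Rondepierre, A. (2024) Strong Convergence of FISTA Iterates under Hölderian and Quadratic Growth Conditions. arXiv:2407.17063.

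[10] Aujol, J.-F., Dossal, C. and Rondepierre, A. (2019) Optimal Convergence Rates for Nesterov Acceleration. *SIAM Journal on Optimization*, **29**, 3131-3153.

[11] Apidopoulos, V., Aujol, J.-F., Dossal, C. and Rondepierre, A. (2021) Convergence Rates of an Inertial Gradient Descent Algorithm under Growth and Flatness Conditions. *Mathematical Programming*, **187**, 151-193.

[12] Liang, J., Fadili, J. and Peyré, G. (2017) Activity Identification and Local Linear Convergence of Forward-Backward-Type Methods. *SIAM Journal on Optimization*, **27**, 408-437.

[13] Paoli, L. and Schatzman, M. (2002) A Numerical Scheme for Impact Problems I: The One-Dimensional Case. *SIAM Journal on Numerical Analysis*, **40**, 702-733.

[14] Muehlebach, M. and Jordan, M.I. (2023) Accelerated First-Order Optimization under Nonlinear Constraints. arXiv:2302.00316.

[15] Su, W., Boyd, S. and Candès, E.J. (2016) A Differential Equation for Modeling Nesterov's Accelerated Gradient Method: Theory and Insights. *Journal of Machine Learning Research*, **17**(153), 1-43.

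[16] Gilbarg, D. and Trudinger, N.S. (2001) Elliptic Partial Differential Equations of Second Order. Springer, Berlin.

[17] Deckelnick, K. and Hinze, M. (2012) A Note on the Approximation of Elliptic Control Problems with Bang-Bang Controls. *Computational Optimization and Applications*, **51**, 931-939.

[18] Chambolle, A. and Dossal, C. (2015) On the Convergence of the Iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm". *Journal of Optimization Theory and Applications*, **166**, 968-982.
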